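# SHARP LIMITS ON THE ORDER OF A LEAST SQUARES AUTOREGRESSIVE SPECTRAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shibata's optimality theorem for the autoregressive spectral estimate admits orders up to $P=o(n^{1/2})$. We show how far this range can be extended, for Gaussian autoregressions whose transfer function is absolutely summable and has no zeros in the closed unit disc. Let $P\sim cn/\log n$. With probability tending to one, the least squares fit of order $P$ is stable if $c<\pi^2/4$ and explosive if $c>\pi^2/4$. The integrated relative squared error of its spectral estimate has the classical asymptotic value if $c<3\pi^2/8$, and exceeds a power of $n$ if $c>3\pi^2/8$. For processes of infinite order, the minimum AIC spectral estimate remains optimal if $c<\pi^2/4$. For every $c>3\pi^2/8$ we give a process for which its error diverges along a subsequence.

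*Keywords*

Autoregressive spectral estimate, AIC, stability, large deviations, Krein system.

## 1. INTRODUCTION

Order selection begins with the choice of a largest order $P$. One would like to take $P$ large and leave the rest to a criterion. A criterion such as AIC, however, measures prediction error, which is a quadratic function of the fitted polynomial. A spectral estimate involves the reciprocal of that polynomial. A single zero close to the unit circle can ruin the spectral estimate while hardly affecting prediction.

Shibata [13, Theorems 6.1 and 6.2], following [11, 12], shows that the minimum AIC order is optimal for both purposes if $P=o(n^{1/2})$. The prediction theorem was extended to same-realization prediction by Ing and Wei [5], and to a wide class of weakly dependent processes by Jirak and Köstenberger [7]. Both still require $P^2/n\to0$. Berk's consistency theorem [3] for the spectral estimate requires $P^3/n\to0$. In a similar range, Onatski and Uhlig [10] showed that most zeros of the fitted polynomial approach the unit circle. We know of no earlier result locating the order at which the zeros cross the circle, or at which the spectral theorem fails.

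Both events occur at the scale $n/\log n$. Near each frequency, the fit is then described by an integral equation on $[0,1]$. As the order increases, the value of the fitted polynomial behaves as one coordinate of a rotating vector. A zero requires a quarter turn, which has probability about $\exp\{-(\pi/2)^2n/P\}$.

Several tools are borrowed. Displacement formulas for inverse matrices are due to Kailath, Kung and Morf [8]. Their continuous counterparts, which underlie Section 5, are the generalized Krein–Levinson equations of [9]. Bercu, Gamboa and Rouault [2] showed that an end effect changes the large deviations of the first order least squares estimate. The connection between sum rules and large deviations is developed in [4].

## 2. THRESHOLDS FOR THE ORDER

We assume throughout that $\{z_t\}$ is stationary and satisfies the following condition.

A1. $A(B)z_t=\varepsilon_t$, where $B$ is the backward shift, the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables, $A(w)=1+\sum_{l\ge1}a_lw^l$, $\sum|a_l|<\infty$, and $A(w)\ne0$ for $|w|\le1$.

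We may take $\sigma=1$. On the unit circle we write $v(\omega)$ for $v(e^{i\omega})$, and $\int$ for the normalized integral. The spectral density is $f=|A|^{-2}$.

Put $N=n-P$ and label the observations $z_{1-P},\dots,z_N$. For filters $u,v$, write $(uz)_t=u(B)z_t$ and
$$[u,v]=\frac1N\sum_{t=1}^N(uz)_t\overline{(vz)_t}.$$
Among real polynomials of degree at most $p$ with constant term 1, let $\hat A_p$ minimize $[u,u]$ and let $A_p$ minimize $\mathrm E[u,u]$. Put $\hat\sigma^2(p)=[\hat A_p,\hat A_p]$, $\hat f_p=\hat\sigma^2(p)/|\hat A_p|^2$, and
$$J(p)=\int(\hat f_p/f-1)^2,\qquad L(p)=\int|A_p-A|^2f+\frac pN .$$
Here $L(p)$ is the usual first order expression for the excess prediction error [11]. The fit is *stable* if $\hat A_p$ has no zero in $|w|\le1$.

**Theorem 2.1**

Assume A1 and $P\sim cn/\log n$ with $0<c<\infty$.

(a) If $c<\pi^2/4$, then
$$\min_{p\le P}\ \min_{|w|\le1}\operatorname{Re}\frac{\hat A_p(w)}{A_p(w)}\ge e^{-\sqrt c}\cos\sqrt c-o_p(1).$$
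With probability tending to one, all the fits are stable and all the ratios $\hat f_p/f$ lie between two positive constants.

(b) If $c>\pi^2/4$, then $\hat A_P$ has a zero in $|w|<1$ with probability tending to one, and $\sup\hat f_P/f\to\infty$ in probability.

**Theorem 2.2**

Make the same assumptions.

(a) If $c<3\pi^2/8$, then $J(P)/\{2L(P)\}\to1$ in probability.

(b) If $c>3\pi^2/8$, then $\Pr(J(P)\ge n^\rho)\to1$ for some $\rho>0$.

Between the two thresholds the fitted model is therefore explosive, although its integrated spectral error behaves classically.

Let $\hat p$ minimize $N\log\hat\sigma^2(p)+2p$ over $1\le p\le P$, and put $L^*=\min_{p\le P}L(p)$.

**Theorem 2.3**

Assume A1, that $A$ is not a polynomial, that $P\to\infty$, and that $P=O(n/\log n)$. Then $L(\hat p)/L^*\to1$ in probability, and $\min_{p\le P}J(p)\ge2L^*(1-o_p(1))$. If moreover $\limsup P\log n/n<\pi^2/4$, then $J(\hat p)/(2L^*)\to1$ in probability.

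The last assertion fails if the constant is enlarged by more than a factor $3/2$.

**Example 2.1**

Let $P_n\sim cn/\log n$ with $c>3\pi^2/8$, and put $\alpha_j=1/(j+1)!$ for $j\ge1$. Choose $n_j$ so that $\log n_j\ge\alpha_j^{-3}$ and $l_j=P_{n_j}$ is strictly increasing. Then $A(w)=1+\sum\alpha_jw^{l_j}$ satisfies A1, since $\sum\alpha_j<1$.

The first term of $L(p)$ is comparable to $\sum_{l>p}a_l^2$. For $n=n_j$ we thus have $L(P)=o(\alpha_j^2)$, whereas $L(p)\ge\alpha_j^2/C$ for $p<P$. Theorem 2.3 gives $\Pr(\hat p=P)\to1$ along $n_j$. By Theorem 2.2, $\Pr(J(\hat p)\ge n^\rho)\to1$ along $n_j$, although $L^*\to0$.

We do not settle the critical values of $c$, nor whether the minimum AIC estimate is optimal between the two thresholds.

## 3. BOUNDS FOR THE LEAST SQUARES FILTER

In Sections 3 to 6, $P\sim cN/\log N$ and $K=N/P\sim(\log N)/c$. Sequences are identified with their generating functions. We write $\|v\|$ for the $\ell^2$ norm and $\|v\|_\infty$ for the maximum on the circle.

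A bound holds *with overwhelming probability* (w.o.p.) if, for every $D$, its constant can be chosen so that it fails with probability at most $N^{-D}$ for large $N$. Polynomially many such bounds can be imposed together. Uniformity in the frequency is obtained from a polynomially fine grid.

We use two standard Gaussian inequalities (see [6] for the first).

* A polynomial of degree $d$ has centered $L^s$ norm at most $(s-1)^{d/2}$ times its standard deviation, for $s\ge2$ (hypercontractivity).
* A centered quadratic form with matrix $Q$ is w.o.p. at most $C(\|Q\|_{HS}\sqrt{\log N}+\|Q\|_{op}\log N)$ in modulus.

For deterministic filters, the second gives w.o.p.
$$|[u,v]-\mathrm E[u,v]|\le C\|u\|_\infty\big(\|v\|/\sqrt P+\|v\|_\infty/P\big).\tag{3.1}$$
This remains true if the rows $t$ are restricted to an interval. All bounds also apply to the form $[\cdot,\cdot]_\varepsilon$ computed from $\varepsilon$ in place of $z$.

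Let $|v|_m^2$ be the maximum of the Fejér mean of order $m$ of $|v|^2$:
$$|v|_m^2=\sup_\omega\sum_{l,l'}v_l\bar v_{l'}(1-|l-l'|/m)_+e^{i(l-l')\omega}.$$
The average of $|v|^2$ over any arc of length at least $1/m$ is at most $C|v|_m^2$. Also $|uv|_m\le\|u\|_\infty|v|_m$. Summing over arcs and using Bernstein's inequality gives $\|uv\|\le C\|u\||v|_P$ if $\deg u\le2P$. Finally, the norm is rotation invariant. Hence deleting the negative powers from a Laurent polynomial of degree $O(P)$, which is convolution with a Dirichlet kernel, multiplies $|\cdot|_m$ by at most $C\log N$.

### 3.1. The covariance matrix

**Lemma 3.1**

W.o.p., $|z1_I|_P^2\le CN$ for every interval $I\subset[-2P,N]$, and $[u,u]\le C\|u\|^2$ whenever $\deg u\le2P$. Moreover, whenever $\deg u\le P$, the rows $t>N/2$ alone contribute at least $\|u\|^2/C$ to $[u,u]$.

*Proof.* Each Fejér mean is a nonnegative quadratic form with mean $O(N)$ and operator norm $O(P)$. This gives both upper bounds.

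Fix a unit vector $v$ of degree at most $2P$. The form $Q(v)=\sum_{3N/4<t\le N}|(vz)_t|^2$ has trace at least $N/C$ and eigenvalues at most $CP$. By concavity of the logarithm, $\mathrm Ee^{-Q(v)/(\delta P)}\le(C\delta)^{K/C}$. Hence, with $\delta$ a small constant, $Q(v)\ge\delta N$ w.o.p.

For $0\le j<P$, let $\phi_j$ have coefficients proportional to $\sin(\pi l/P)e^{2\pi ijl/P}$, $0\le l<P$, normalized so that $\sum_j|\phi_j|^2=1$ on the circle. With $D_j=1-e^{2\pi ij/P}w$ we have $\sum_j|D_j\phi_j|^2\le C/P^2$. The indices satisfying $\|D_j\phi_ju\|^2\le2CP^{-2}\|\phi_ju\|^2$ therefore carry at least half of $\sum\|\phi_ju\|^2=\|u\|^2$.

For each $j$, the unit vectors of degree at most $2P$ satisfying this inequality form, after demodulation and rescaling, a bounded subset of a Sobolev space on an interval. They have nets of any fixed mesh whose size does not depend on $N$. Using the upper bound to pass from a net to the whole set, we get $Q(v)\ge\delta N/2$ w.o.p. for all of them. Parseval's identity gives $\sum_{N/2<t\le N}|(uz)_t|^2\ge\sum_jQ(\phi_ju)$, which completes the proof. ∎

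Fix $p\le P$. Let $R_0$ and $R_1$ be the sample covariance matrices of the lags $0,\dots,p-1$ and $1,\dots,p$. Both have mean $\Gamma$, and
$$R_0-R_1=XX'-YY',\qquad X_l=z_{N-l}/\sqrt N,\quad Y_l=z_{-l}/\sqrt N .$$
Let $\hat A^b_p$ minimize $[u,u]$ among monic polynomials of degree $p$, with minimum $\hat\sigma_b^2$. Let $A_p^b=w^pA_p(1/w)$.

Put $k_i(w,v)=\sum_{l,l'=0}^{p-1}(R_i^{-1})_{ll'}w^lv^{l'}$. Inverting the covariance matrix of the lags $0,\dots,p$ by blocks in two ways gives
$$k_0-wv\,k_1=\hat A_p(w)\hat A_p(v)/\hat\sigma^2(p)-\hat A^b_p(w)\hat A^b_p(v)/\hat\sigma_b^2 .$$
Also $R_1^{-1}-R_0^{-1}=R_0^{-1}(XX'-YY')R_1^{-1}$. Hence
$$(1-wv)k_i(w,v)=\sum_{j=1}^4c_jG_j(w)\tilde G_j(v),\qquad|c_j|\le C.\tag{3.2}$$
Up to a shift, each $G_j$ and $\tilde G_j$ is one of the six *generators* $\hat A_p$, $\hat A_p^b$, $R_i^{-1}X$, $R_i^{-1}Y$ $(i=0,1)$.

Baxter's theorem [1] says that, under A1, $A_p\to A$ in the $\ell^1$ norm of the coefficients. The population version of (3.2) then bounds $|(\Gamma^{-1})_{ll'}|$ by a function of $l-l'$ whose sum is bounded uniformly in $p$.

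### 3.2. Bounds on the unit circle

Let $M$ have entries $[w^l,w^{l'}]-\mathrm E[w^l,w^{l'}]$, with indices restricted to whichever range is needed. A *word* is a vector obtained from $A_p$, $A_p^b$, $X$ or $Y$ by applying a bounded number of factors $M$ and $\Gamma^{-1}$. Its *order* is its number of random factors $M$, $X$, $Y$.

**Lemma 3.2**

Let $v^1,\dots,v^s$ be words of total order $k\ge1$. Let $Z=\sum W(l_1,\dots,l_s)\prod v^i_{l_i}$, where $W$ is deterministic, $|W|\le1$, and $W$ vanishes unless a fixed signed sum $\sum\pm l_i$ lies in a given set of $m$ integers. Then
$$|\mathrm EZ|\le C(p/N)^{k/2},\qquad\operatorname{Var}Z\le C(m/p)(p/N)^k .$$

*Proof.* Apply Wick's formula and take absolute values. Fix the indices of the deterministic starting vectors and the index differences across the factors $\Gamma^{-1}$. Summing over these at the end costs a constant.

There remains one variable $d$, with $O(p)$ values, for each random factor. It is the index difference for $M$, and the index itself for $X$ or $Y$. Each $l_i$ is a constant plus the sum of the variables in its word.

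Since $M$ is centered, each component of a Wick diagram has $j\ge2$ factors. It is either a cycle of $M$'s or a chain ending in two factors of type $X$ or $Y$. Summing over time bounds its contribution by $N^{1-j}\psi(\text{const}+\sum\pm d)$. Here $\psi$ is a convolution power of the absolute autocovariance, and is summable. Different components involve disjoint variables, so each contributes $O((p/N)^{j-1})$. This bounds the mean.

For the variance, take two copies of $Z$. Only diagrams with a component meeting both copies remain. Drop the restriction imposed by $W$ on the second copy. In such a component, sum first over a variable of the second copy, using $\psi$. Then sum over a variable of the first copy, which has at most $m$ admissible values. This gains the factor $m/p$. ∎

Take $m=\lfloor P/K^{16}\rfloor$. By hypercontractivity, $|Z|\le CK^{-k/2}$ w.o.p. for $k\le8$ and sets of size $O(m)$. In particular,
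$$|v|_m\le CK^{-j/2}\quad\text{for a word of order }j\le4.\tag{3.3}$$

Let $g$ be one of $MA_p$, $MA_p^b$, $X$, $Y$. For a fixed unit vector $u$, (3.1) or the Gaussian tail bound gives $|\langle g,u\rangle|\le C/\sqrt P$ w.o.p. Apply this to a net in the span of $\lceil K\rceil$ orthogonal exponentials of length $P$, with frequencies $\omega+2\pi j/P$. The net has size $e^{O(K)}=N^{O(1)}$. Integrating over $\omega$ gives, w.o.p.,
$$\int_I|g|^2\le C/P\quad\text{for every arc }I\text{ of length }2K/P.\tag{3.4}$$

**Lemma 3.3**

W.o.p., for all $p\le P$, the generators are bounded by $C$ on the circle. Further, suppose that $\|h\|\le C\sqrt P$ and that $(1-e^{i(\omega-\omega_0)})h(\omega)$ is a combination, with bounded coefficients, of at most four generators shifted by $O(P)$. Then, uniformly,
$$\langle g,h\rangle=\int_{|\omega-\omega_0|\le K/P}g\bar h+O(K^{-1/3})=O(1).\tag{3.5}$$

*Proof.* Let $S$ be the maximum of 1 and the sup norms of the generators. We first prove the equality in (3.5) with error $O(S^3K^{-1/3})$, allowing coefficients of size $O(S)$.

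By (3.2), $R_i^{-1}v=\sum c_jG_j\,\Pi_+(\overline{\tilde G_j}v)$, where $\Pi_+$ deletes negative powers. Thus $|R_i^{-1}v|_m\le CS^2(\log N)|v|_m$. Up to a shift, each generator is $\pm R_i^{-1}g$ plus a word of order zero or nothing, and
$$R_i^{-1}g=\sum_{j=0}^2(-\Gamma^{-1}M)^j\Gamma^{-1}g-R_i^{-1}(M\Gamma^{-1})^3g .$$
By (3.3), a generator is therefore a sum of words of order at most 3 and a remainder $e$ with $|e|_m\le CS^2/K$.

Put $\theta=\omega-\omega_0$, $\phi=m^{-1}\sum_{l=0}^{m-1}e^{il\theta}$ and $\psi=(1-\phi)/(1-e^{i\theta})$. The polynomial $\psi$ has at most $m$ coefficients, all bounded by 1, and $|\psi|\le C\min(m,1/|\theta|)$. Split $h=(1-\phi)h+\phi h$.

The part $\langle g,(1-\phi)h\rangle$ is a combination of terms $\langle g,\psi G\rangle$, with $G$ a shifted generator. The words in $G$ contribute $O(K^{-1/2})$ by Lemma 3.2. Summing over arcs of length $1/m$ shows that the remainder contributes at most $C(\log N)|e|_m|g|_m=O(S^2K^{-1/2})$.

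For the other part, $|\phi h|\le CS^2|\theta|^{-1}\min(1,1/(m|\theta|))$. By (3.4), the region $|\theta|>K/P$ contributes $O(S^2K^{-1/2}\log K)$. On the remaining arc, $\phi=1+O(mK/P)$ and $\int|g||h|\le C$. This proves the claimed error bound.

The value of $R_i^{-1}g$ at $\omega_0$ is $\langle g,h\rangle$ with $h=k_i(\cdot,e^{-i\omega_0})$. Hence
$$S\le C_1+CS^3K^{-1/3}.$$

Now replace $[\cdot,\cdot]$ by $(1-a)\mathrm E[\cdot,\cdot]+a[\cdot,\cdot]$, $0\le a\le1$. This replaces $M,X,Y$ by $aM,\sqrt aX,\sqrt aY$, so the same inequality holds for every $a$ on the same event. The resulting $S(a)$ is continuous, and we may assume $S(0)\le C_1$. For large $N$ the inequality excludes $S(a)=2C_1$. Therefore $S(1)<2C_1$. ∎

**Lemma 3.4**

Take a sample satisfying the preceding bounds. Add $t_1\zeta_1+t_2\zeta_2$ to $\varepsilon$, where the $\zeta_i$ are real sequences with $\|\zeta_i\|^2=O(K)$. Then $\hat A_P(e^{i\omega-\lambda/P})$ extends to a uniformly bounded holomorphic function of $(t_1,t_2,\lambda)$, for $(t_1,t_2)$ in a fixed complex neighborhood of zero and $\lambda$ in any fixed disc.

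*Proof.* We first show that the residual sequence $\hat e=1_{[1,N]}\hat A_Pz$ satisfies $|\hat e|_P\le C\sqrt N$. This bound holds for $\hat A_P(1_{[1,N]}z)$, from which $\hat e$ differs by two end terms. At frequency $\omega_0$ these have moduli $\sqrt N|\langle X,h\rangle|$ and $\sqrt N|\langle Y,h\rangle|$, where $h=\hat A_P\sum_{s=1}^Pe^{-is(\omega-\omega_0)}$. Both are $O(\sqrt N)$ by (3.5).

Let $\zeta$ be the change in $z$, so that $\|\zeta\|\le C|t|\sqrt K$. The design matrix $\mathbf X$ changes by a matrix $\mathbf X_\zeta$ of operator norm at most $C|t|\sqrt N$. For small complex $t$, the covariance matrix, formed without conjugation, thus has a bounded inverse. At the old coefficients, the new normal equations have defect
$$N^{-1}\{\mathbf X_\zeta'\hat e+(\mathbf X+\mathbf X_\zeta)'\hat A_P\zeta\}.$$
Its norm is at most $CN^{-1}(|\hat e|_P+\sqrt N)\|\zeta\|\le C/\sqrt P$. The coefficients therefore change by $O(1)$ in $\ell^1$. Finally, $|u(e^{i\omega-\lambda/P})|\le e^{|\lambda|}\|u\|_\infty$ whenever $\deg u\le P$. ∎

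## 4. LOCAL LIMITS

For a function $\chi$, let $\chi_\omega$ be the filter with coefficients $\chi(l/P)e^{-il\omega}$. Fix a countable family of *test functions* containing a dense subset of $C_c^\infty(I)$ for every rational interval $I$.

Let $g$ now be one of the three sequences
$$c_l=[1,w^l]_\varepsilon\ \ (1\le l\le P),\qquad\varepsilon_{N-l}/\sqrt N\ \ (l\ge0),\qquad\varepsilon_{-l}/\sqrt N\ \ (l\le P).$$
We call the numbers $\langle g,\chi_\omega\rangle$ the *local statistics* at $\omega$. W.o.p., $c_0=1+o(1)$ and $|\langle g,u\rangle|\le C\|u\|/\sqrt P$. We impose the latter for all modulated indicators $u$ of intervals in $[-N,N]$, and for $u=\chi_\omega$ with $\chi$ among the first $N$ test functions.

Let $\mathcal G$ be an event of probability at least $1-N^{-10}$ on which all the w.o.p. bounds of Sections 3 and 4 hold.

Take any sequence of samples in $\mathcal G$ with $N\to\infty$, and any frequencies $\omega=\omega_N$. By the Arzelà–Ascoli theorem, along a subsequence the sums $\sum_{P\sigma<l\le P\tau}g_le^{il\omega}$ converge locally uniformly in $(\sigma,\tau)$. The bounds for test functions show that the three limits are
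$$\int_\sigma^\tau r,\qquad\int_\sigma^\tau x,\qquad\int_\sigma^\tau y,$$
where $r\in L^2(0,1)$, $x\in L^2(0,\infty)$ and $y\in L^2(-\infty,1)$ have norms at most $C$. We call $(r,x,y)$ a *local limit*.

Write $T_g\chi(\sigma)=\int_0^\sigma g(\sigma-\tau)\chi(\tau)d\tau$. On $L^2(0,1)$ define
$$\mathcal R=I+H=I+T_r+T_r^*-T_xT_x^*+T_yT_y^*.\tag{4.1}$$
For $l\ge l'$ we have
$$[w^l,w^{l'}]_\varepsilon=c_{l-l'}-\frac1N\sum_{j=1}^{l'}(\varepsilon_{N-l+j}\varepsilon_{N-l'+j}-\varepsilon_{j-l}\varepsilon_{j-l'}).$$
By summation by parts, the convolutions of the demodulated sequences with smooth functions converge uniformly, together with their rescaled differences. Hence, for test functions on $(0,1)$,
$$P^{-1}[\chi_\omega,\tilde\chi_\omega]_\varepsilon\to\langle\mathcal R\chi,\tilde\chi\rangle,\qquad e^{-iP\omega}[w^P,\chi_\omega]_\varepsilon\to\langle H(\cdot,1),\chi\rangle.\tag{4.2}$$
Lemma 3.1 gives $\mathcal R\ge I/C$. Let $\mathcal R_\tau$ be the compression of $\mathcal R$ to $L^2(0,\tau)$, and put
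$$\mathcal A(\tau,\lambda)=1-\int_0^\tau(\mathcal R_\tau^{-1}r)(\sigma)e^{-\lambda\sigma}d\sigma .$$

**Proposition 4.1**

Along such a subsequence, if $p/P\to\tau$, then $\hat A_p(e^{i\omega-\lambda/P})/A_p(\omega)\to\mathcal A(\tau,\lambda)$, locally uniformly in $\lambda\in\mathbf C$.

*Proof.* We have $\hat A_p(\omega)=A_p(\omega)-\langle g,h\rangle$, where $g=MA_p$ and $h=R_1^{-1}(e^{-il\omega})_{l=1}^p$. If $\tau=0$, then $\|h\|=o(\sqrt P)$, and (3.4) and (3.5) give $\langle g,h\rangle\to0$.

Let $\tau>0$. We may suppose that $A(\omega)\to a$. By uniform continuity, the filter $\chi_\omega(1/A-1/A(\omega))$ has sup norm $o(P)$ and $\ell^2$ norm $o(\sqrt P)$. Also $A_p/A\to1$ uniformly. For test functions on $(0,\tau)$, (3.1) and (4.2) thus give
$$\langle g,\chi_\omega\rangle\to\bar a^{-1}\langle r,\chi\rangle,\qquad P^{-1}[\chi_\omega,\tilde\chi_\omega]\to|a|^{-2}\langle\mathcal R\chi,\tilde\chi\rangle .$$

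Let $h_N$ be the step function with value $h_le^{il\omega}$ at $l/P$. From (3.2) and Lemma 3.3, $|h(\omega')|\le C/|\omega'-\omega|$. Parseval's identity then gives
$$\|h_N(\cdot+v)-h_N\|^2\le C|v|.\tag{4.3}$$
The $h_N$ are therefore precompact in $L^2$. Since $R_1$ is bounded, every limit point solves $|a|^{-2}\mathcal R_\tau h_\infty=1$.

By (3.4), (3.5) and the decay of the Fourier transform of $\chi$,
$$|\langle g,h-\chi_\omega\rangle|\le C\|h_N-\chi\|+o(1).$$
Letting $\chi\to h_\infty$, we obtain $\langle g,h\rangle\to a\langle r,\mathcal R_\tau^{-1}1\rangle$. This proves the assertion for $\lambda=0$.

Replacing $\omega$ by $\omega+u/P$ multiplies the local limit by $e^{iu\sigma}$, and proves the assertion for $\lambda=-iu$. Vitali's theorem extends it to all $\lambda$. ∎

Arguing by contradiction gives the following form.

**Corollary 4.2**

Fix $\eta,\Lambda>0$ and a compact set of triples in $L^2(0,1)^3$ with $\mathcal R>0$. There are finitely many test functions on $(0,1)$ and a number $\eta'>0$ with the following property. For large $N$, on $\mathcal G$, if these local statistics at $\omega$ are within $\eta'$ of the values for one of the triples, then, for that triple,
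$$|\hat A_p(e^{i\omega-\lambda/P})/A_p(\omega)-\mathcal A(p/P,\lambda)|\le\eta\qquad(p\le P,\ |\lambda|\le\Lambda).$$

## 5. THE COST OF A UNIT ROOT

In this section $(r,x,y)$ is any triple in $L^2(0,1)^3$ with $\mathcal R>0$. Put
$$\mathcal I=\langle\mathcal R^{-1}r,r\rangle+\langle\mathcal R^{-1}x,x\rangle,\qquad V(\tau)=\big(\mathcal A(\tau,0),\ \langle\mathcal R_\tau^{-1}x,1\rangle\big)\in\mathbf C^2 .$$

**Lemma 5.1**

(a) We have $|V(\tau)|\ge e^{-\sqrt{\mathcal I}}$, and the angle in $\mathbf R^4$ between $V(\tau)$ and $(1,0)$ is at most $\sqrt{\mathcal I}$. In particular, $\operatorname{Re}\mathcal A(\tau,0)\ge e^{-\sqrt{\mathcal I}}\cos\sqrt{\mathcal I}$ if $\mathcal I\le\pi^2/4$.

(b) With $r^b=H(\cdot,1)$,
$$\mathcal I=\|x\|^2+\langle\mathcal R^{-1}r^b,r^b\rangle+\langle\mathcal R^{-1}y,y\rangle-\|y\|^2 .$$

*Proof.* By continuity we may take $r,x,y\in C_c^\infty(0,1)$. Then $H$ is smooth, $H(\cdot,0)=r$, and
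$$(\partial_\sigma+\partial_\tau)H(\sigma,\tau)=-x(\sigma)\overline{x(\tau)}+y(\sigma)\overline{y(\tau)}.\tag{5.1}$$

(a) Put $g^\sharp(\tau)=(\mathcal R_\tau^{-1}g)(\tau)$. Differentiating the integral equation with respect to $\tau$ gives
$$\frac d{d\tau}\langle\mathcal R_\tau^{-1}g,\tilde g\rangle=g^\sharp(\tau)\overline{\tilde g^\sharp(\tau)} .$$
With $q=(-r^\sharp,x^\sharp)$ we obtain $V'=q\,\overline{1^\sharp}$ and $\int_0^1|q|^2=\mathcal I$.

Let $h=\mathcal R_\tau^{-1}1$. Differentiate $h+Hh=1$ in $\sigma$, use (5.1), and integrate by parts. This gives
$$\mathcal R_\tau h'=H(\cdot,\tau)h(\tau)-H(\cdot,0)h(0)+x\langle h,x\rangle-y\langle h,y\rangle .$$
Taking the inner product with $h$ yields
$$|h(\tau)|^2=|h(0)|^2+|\langle x,h\rangle|^2-|\langle y,h\rangle|^2 .$$
Since $\overline{h(0)}=\mathcal A(\tau,0)$, we have $|1^\sharp|\le|V|$, and so $|V'|\le|q||V|$. Thus $\log|V|$ and $V/|V|$ both move at speed at most $|q|$. It remains to note that $V(0)=(1,0)$ and $\int_0^1|q|\le\sqrt{\mathcal I}$.

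(b) Differentiate at $\alpha=0$ the logarithm of the Fredholm determinant of $I+H$ on $(\alpha,1+\alpha)$. Moving the end points gives
$$H(1,1)-\langle\mathcal R^{-1}r^b,r^b\rangle-H(0,0)+\langle\mathcal R^{-1}r,r\rangle.$$
Translating the kernel instead gives $-\langle\mathcal R^{-1}x,x\rangle+\langle\mathcal R^{-1}y,y\rangle$. Equate the two, and use $H(1,1)-H(0,0)=\|y\|^2-\|x\|^2$. ∎

A zero thus requires $\mathcal I\ge\pi^2/4$. The next example attains this value. It consists of a change $s$ in the noise spectrum together with a transient $x$ at the end of the sample.

**Example 5.1**

Fix $\mu>0$. Let $q=(q_1,q_2)=\mu(\sin\mu\tau,\cos\mu\tau)$ on $[0,1]$, and $q=0$ for $\tau>1$. For $\operatorname{Re}\lambda\ge0$, solve
$$u_1'=-q_1u_3,\qquad u_2'=-q_2u_3,\qquad u_3'=-\lambda u_3-q_1u_1-q_2u_2,$$
with $u=(0,0,e^{-\lambda\tau})$ for $\tau\ge1$. The functions $v=e^{\lambda\tau}(u_1,u_2)$ and $m=e^{\lambda\tau}u_3$ satisfy
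$$v(\tau)=\int_\tau^1q(\sigma)e^{-\lambda(\sigma-\tau)}m(\sigma)d\sigma,\qquad m(\tau)=1+\int_\tau^1q\cdot v .$$
Gronwall's inequality and an integration by parts show that $v$ and $m-1$ are $O(1/(1+|\lambda|))$. They also show that $\lambda(m(0)-1)\to\mu^2$ as $\lambda\to+\infty$.

Differentiation gives
$$\big\{u_3(\lambda)u_3(\nu)-u_1(\lambda)u_1(\nu)-u_2(\lambda)u_2(\nu)\big\}'=-(\lambda+\nu)u_3(\lambda)u_3(\nu).\tag{5.2}$$
Taking $\nu=\bar\lambda$, we see that $|u_3|^2-|u_1|^2-|u_2|^2$ is positive at $\tau=0$, and equals 1 there if $\lambda$ is imaginary. So $D(\lambda)=u_3(0)-u_1(0)$ never vanishes.

Define real functions $r,x\in L^2(0,\infty)$ by their Laplace transforms $\hat r=u_1(0)/D$ and $\hat x=u_2(0)/D$, and take $y=0$. On the axis $\lambda=-iu$, put
$$s(u)=|D|^{-2}=1+2\operatorname{Re}\hat r-|\hat x|^2 .$$
This function is continuous and bounded away from zero and infinity.

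We next compute $\mathcal A$. By the Paley–Wiener theorem, $m(\tau)/D-1$ is the Laplace transform of a function $\ell_\tau\in L^2(0,\infty)$. Define a bounded operator $\mathcal L$ on $L^2(0,\infty)$ by
$$\mathcal L^*\phi(\tau)=\phi(\tau)+\int_0^\infty\ell_\tau(\sigma)\phi(\tau+\sigma)d\sigma .$$
It is causal, and on $(0,1)$ it is the identity plus a Hilbert–Schmidt Volterra operator. Also $\mathcal L^*e^{-\lambda\,\cdot}=u_3/D$.

Integrating (5.2) over $\tau>0$ shows that the operator (4.1), taken on the half line, has the same matrix elements between exponentials as $\mathcal L\mathcal L^*$. Hence the two are equal, and $\mathcal R_\tau=\mathcal L_\tau\mathcal L_\tau^*$. The first two differential equations give $r=\mathcal Lq_1$ and $x=\mathcal Lq_2$. Finally,
$$(u_3-u_1\cos\mu\tau+u_2\sin\mu\tau)'=-\lambda u_3,$$
so $\int_0^1u_3/D=1/\lambda-e^{-\lambda}/(\lambda D)$. This means that $\mathcal L1=1$ on $(0,1)$. Therefore
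$$\mathcal I=\mu^2,\qquad\mathcal A(1,0)=1-\int_0^1q_1=\cos\mu .\tag{5.3}$$

We also need to vary the amplitude of the transient. Let $r_t$ be the restriction to $(0,1)$ of the inverse Fourier transform of $s-1+t^2|\hat x|^2$, so that $r_1=r$. For the triple $(r_t,tx,0)$, the operator $\mathcal R$ is the Toeplitz operator with symbol $s$ plus the nonnegative operator with kernel $t^2\int_0^\infty x(\sigma+v)x(\tau+v)dv$. It is therefore positive. Write $F(t,\lambda)$ for the corresponding $\mathcal A(1,\lambda)$, and define the *cost*
$$E(t)=\frac1{2\pi}\int_{-\infty}^\infty(s-1-\log s+t^2|\hat x|^2)\,du .$$
For $t=1$ the integrand is $2\operatorname{Re}(\hat r+\log D)\ge0$. Poisson's formula and monotone convergence give $E(1)=\lim_{\lambda\to+\infty}\lambda(\hat r+\log D)=\mu^2$. Hence
$$E(t)=\mu^2+(t^2-1)\|x\|^2,\qquad\|x\|>0.\tag{5.4}$$

## 6. STABILITY

### 6.1. Upper bound for the probability of a zero

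**Proposition 6.1**

Let $0<b<\pi^2/4$ and $\eta>0$. For large $N$ and every $\omega$ with $|\sin\omega|\ge K/P$,
$$\Pr\Big(\mathcal G,\ \min_{p\le P}\operatorname{Re}\{\hat A_p(\omega)/A_p(\omega)\}<e^{-\sqrt b}\cos\sqrt b-\eta\Big)\le Ke^{-bK}.$$

*Proof.* Take an integer $j\ge2$, test functions $\chi^1,\chi^2$ on $(0,1)$, and a test function $\chi^3$ on $(1-j,0)$. Define
$$\begin{aligned}
\xi_{N-l}&=(\sqrt N/P)\,\overline{(\chi^1_\omega)_l},&&0\le l<P,\\
\xi_{t-P}&=P^{-1}e^{-iP\omega}\,\overline{(\chi^2_\omega\varepsilon)_t},&&jP<t\le N,\\
\xi_t&=(\sqrt N/P)\,\overline{(\chi^3_\omega)_{-t}},&&1\le t\le(j-1)P .
\end{aligned}$$
Each $\xi_t$ depends only on innovations later than $t$. Thus $e^Z$ has mean one, where
$$Z=\sum_{t=1}^N\{2\varepsilon_t\operatorname{Re}\xi_t-2(\operatorname{Re}\xi_t)^2\}.$$
Enumerate the choices of $(j,\chi^1,\chi^2,\chi^3)$. Except with probability $Ke^{-bK}$, we have $Z\le bK$ for each of the first $\lfloor K\rfloor$ choices that has $j\le K/2$. By Proposition 4.1 and Lemma 5.1(a), it suffices to show that every local limit of such samples in $\mathcal G$ satisfies $\mathcal I\le b$.

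We have $2(\operatorname{Re}\xi_t)^2=|\xi_t|^2+\operatorname{Re}\xi_t^2$. On each of the three blocks, $\xi_t$ is $e^{\pm i\omega t}$ times a sequence of norm $O(\sqrt K)$ whose differences have norm $O(\sqrt K/P)$. For the middle block this follows from Lemma 3.1. Summation by parts gives $\sum\xi_t^2=O(K/(P|\sin\omega|))=O(1)$.

Let a subscript $(j)$ denote the limits computed from the rows $t>jP$. The corresponding triple is $(r_{(j)},x,y(\cdot-j))$, up to an irrelevant phase, and $\mathcal R_{(j)}\ge I/C$ by Lemma 3.1. By (4.2), $Z/K$ converges to
$$2\operatorname{Re}\{\langle x,\chi^1\rangle+\langle r^b_{(j)},\chi^2\rangle+\langle y,\chi^3\rangle\}-\|\chi^1\|^2-\langle\mathcal R_{(j)}\chi^2,\chi^2\rangle-\|\chi^3\|^2 .$$
Taking the supremum over the test functions gives
$$\int_0^1|x|^2+\langle\mathcal R_{(j)}^{-1}r_{(j)}^b,r_{(j)}^b\rangle+\int_{1-j}^0|y|^2\le b.\tag{6.1}$$

Restoring the omitted rows gives $\mathcal R=\mathcal R_{(j)}+GG^*$ and $r=r_{(j)}+G\bar y$, where $G\phi(\sigma)=\int_{-j}^0y(v+\sigma)\phi(v)dv$. The formula $\langle\mathcal R^{-1}r,r\rangle=\sup_\chi\{2\operatorname{Re}\langle r,\chi\rangle-\langle\mathcal R\chi,\chi\rangle\}$ then yields
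$$\mathcal I\le\mathcal I_{(j)}+\int_{-j}^0|y|^2 .$$
By Lemma 5.1(b) and (6.1), the right side is at most $b+C\int_{-j}^{1-j}|y|^2$. Let $j\to\infty$. ∎

The frequencies with $|\sin\omega|\le2K/P$ are covered by $O(K)$ arcs of length $1/P$. Each local statistic has fourth moment $O(K^{-2})$. Corollary 4.2 with the zero triple therefore gives
$$\max_{p\le P}\ \sup_{|\sin\omega|\le2K/P}|\hat A_p(\omega)/A_p(\omega)-1|\to0\quad\text{in probability}.\tag{6.2}$$

### 6.2. Occurrence of the extremal example

**Proposition 6.2**

In Example 5.1, fix a compact interval $T$ of amplitudes, possibly a single point. Fix also $b>\max_TE$ and $\eta,\Lambda>0$. For large $N$ there are frequencies $\omega_j\in[1,2]$, whose number is of order $P$, with the following properties. On an enlarged probability space, the indices $j$ are *marked* independently with probability $e^{-bK}$, and each marked index carries an amplitude $t_j\in T$.

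(a) On an event $\mathcal G'\subset\mathcal G$ of probability at least $1-2N^{-10}$, every marked $j$ satisfies
$$|\hat A_P(e^{i\omega_j-\lambda/P})/A_P(\omega_j)-F(t_j,\lambda)|\le\eta\qquad(|\lambda|\le\Lambda).$$

(b) Given that one or two specified indices are marked, $\varepsilon=\varepsilon^\circ+\sum t_j\zeta_j$, the sum being over these indices. The $t_j$ are uniform on $T$ and independent of each other and of $\varepsilon^\circ$. The $\zeta_j$ are deterministic, with $\|\zeta_j\|^2\le3K\|x\|^2$.

*Proof.* The coefficients $Z_k=n^{-1/2}\sum_{l=0}^{n-1}\varepsilon_{N-l}e^{2\pi ikl/n}$, $0<k<n/2$, are independent standard complex normal variables. Put $u_k=P(2\pi k/n-\omega)$. The *band* at $\omega$ consists of those $k$ with $|u_k|\le U$, where $U$ is a large constant. Choose the $\omega_j$ so that their bands are disjoint. Take the test functions and the tolerance $\eta'$ which Corollary 4.2 supplies for the triples $(r_t,tx,0)$, $t\in T$.

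*Step 1: the local statistics depend essentially on their own band.* Let $\Pi$ be the real projection onto a band and its mirror image. We claim that replacing $\varepsilon$ by $\Pi\varepsilon$, and subtracting the resulting mean, changes each local statistic by at most $CU^{-1/2}$ w.o.p.

For the two linear statistics, the change has variance $O(1/(UK))$, which suffices. For the quadratic statistic, regard $\chi_\omega$ as a circulant. Let $v$ be $\chi_\omega\phi$ or $1_{[1,N]}\chi_\omega\phi$, with $\|\phi\|=1$. For $k\le P$, the smoothness of $\chi$ and the bound $\max|v_t|\le C\sqrt P$ give
$$\|(1-e^{-ik\omega}w^k)v\|^2\le CkP.$$
If $\phi$ is a coordinate vector, the bound improves to $Ck$. Averaging over $k\le P/U$ gives $\|(1-\Pi)v\|^2\le CP^2/U$ and $CP/U$, respectively. The change is thus a centered quadratic form with operator norm $O(U^{-1/2}/K)$ and Hilbert–Schmidt norm $O((UK)^{-1/2})$. This proves the claim, and we let $\mathcal G'$ include it for all $j$.

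*Step 2: a change of law in one band.* Let $Z_k=\xi_k+t\hat x(-iu_k)$, where the $\xi_k$ are independent centered complex normal variables with variances $s(u_k)$. The band statistics are polynomials in $t$ whose coefficients have variances $O(1/K)$.

Their means are found from Riemann sums. The variances contribute to $r$ the inverse Fourier transform of $(s-1)1_{[-U,U]}$. The mean, after demodulation and rescaling, converges in $L^2$ to the projection of $tx1_{(0,\infty)}$ onto the frequencies $[-U,U]$. Its part at negative arguments wraps around to the start of the sample, and vanishes as $U\to\infty$. Hence, as $N\to\infty$ and then $U\to\infty$, the means tend to the values for $(r_t,tx,0)$.

Similarly, $K^{-1}$ times the log likelihood ratio against the original law converges in probability, uniformly on $T$, to
$$\frac1{2\pi}\int_{-U}^U(s-1-\log s+t^2|\hat x|^2)\,du\le E(t).$$
Fix $U$ large. There is then a set of values of $\xi$, of probability at least $1/2$, on which two things hold for all $t\in T$: the band statistics are within $\eta'/2$ of their targets, and the likelihood ratio is at most $e^{bK}/2$.

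*Step 3: the marks.* Condition $\xi$ on this set and take $t$ uniform on $T$. The resulting law of the band has density at most $e^{bK}$ with respect to the original law. It is therefore a mixture component of the original law, with weight $e^{-bK}$. Mark the band when this component is drawn. Assertion (b) holds by construction. Assertion (a) follows from Step 1 and Corollary 4.2. ∎

*Proof of Theorem 2.1.* (a) Apply Proposition 6.1, with $c<b<\pi^2/4$, on a grid of mesh $1/N$. The total failure probability is at most $N^{1-b/c+o(1)}+N^{-10}\to0$. By Lemma 3.3 and Bernstein's inequality, $\hat A_p/A_p$ varies by $O(1/K)$ between grid points. With (6.2) this gives the bound on the circle, since $b$ may be arbitrarily close to $c$. The minimum principle extends it to the disc, where $A_p$ has no zeros. The bounds on $\hat f_p/f$ follow from Lemmas 3.1 and 3.3.

(b) Use Proposition 6.2 with $T=\{1\}$ and $\mu^2<b<c$. Since $Pe^{-bK}\to\infty$, some index is marked with probability tending to one.

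Take $\mu$ slightly above $\pi/2$. On the real axis $F(1,\lambda)$ is real, is negative at 0 by (5.3), and tends to 1 as $\lambda\to+\infty$. It has a positive zero, and Rouché's theorem gives a zero of $\hat A_P$ inside the disc.

Taking $\mu=\pi/2$ instead gives $\min|\hat A_P/A_P|\le\eta$ on the circle, for any $\eta>0$. Since $\hat\sigma^2(P)\ge1/C$, it follows that $\sup\hat f_P/f\to\infty$. ∎

## 7. OPTIMALITY OF THE SPECTRAL ESTIMATE

### 7.1. The regular part of the error

Here $P\to\infty$ and $P=O(n/\log n)$. The earlier bounds apply, since we may enlarge $P$ while keeping the rows $1,\dots,N$. Let $\mathcal P=\{1,\dots,P\}$ if $A$ is not a polynomial, and $\mathcal P=\{P\}$ otherwise. Let $J_\delta(p)$ be the part of $J(p)$ coming from the set $|\hat A_p/A|\ge\delta$.

**Lemma 7.1**

Uniformly in $p\in\mathcal P$,
$$\hat\sigma^2(p)e^{2p/N}=c_0+L(p)(1+o_p(1)).$$
For fixed $0<\delta\le1/2$ and any $p_N\to\infty$, we have $J_\delta(p)=2L(p)(1+o_p(1))$ uniformly in $p\in\mathcal P$ with $p\ge p_N$.

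*Proof.* We follow the decomposition of [11]. Since $NL(p)\ge p$ and $\min_{\mathcal P}NL\to\infty$, we have $\sum_{\mathcal P}(NL(p))^{-2}\to0$. By fourth moments, Gaussian polynomials of bounded degree with variances $O(L(p)/N)$ are therefore within $o_p(L(p))$ of their means, uniformly in $p$.

This applies to $[A_p,A_p]-c_0=[A_p-A,A_p+A]$, whose mean is $L(p)-p/N$. By Lemma 3.2 it also applies to $g'\Gamma^{-1}g$, where $g=MA_p$.

To find the latter mean, note that the martingale sum $MA$ has covariance exactly $\Gamma/N$, and that $\mathrm E\|M(A_p-A)\|^2\le Cp\|A_p-A\|^2/N$. Hence $\mathrm Eg'\Gamma^{-1}g=p/N+o(L(p))$.

Lemma 3.2 with $k=4$ and $m=1$ likewise shows that $\|M\Gamma^{-1}g\|^2$ and $\int|\Gamma^{-1}g|^4$ are uniformly $o_p(L(p))$. Now
$$\hat A_p=A_p-\Gamma^{-1}g+R_1^{-1}M\Gamma^{-1}g,\qquad\hat\sigma^2(p)=[A_p,A_p]-g'R_1^{-1}g .$$
With Lemma 3.1, this proves the first assertion. It also shows that $\Delta=\hat A_p/A-1$ satisfies $\int|\Delta|^2=L(p)(1+o_p(1))$.

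For $p\ge p_N$ and fixed $\eta>0$, the same expansion shows that $\{|\Delta|>\eta\}$ has measure $o_p(L(p))$. On that set, $\Delta$ and the integrand of $J_\delta$ are bounded. Off it,
$$\hat f_p/f-1=-2\operatorname{Re}\Delta+O(\eta|\Delta|+|\hat\sigma^2(p)-1|),$$
and $(\hat\sigma^2(p)-1)^2=o_p(L(p))$. Since $\Delta$ is analytic and vanishes at $w=0$, we have $\int(2\operatorname{Re}\Delta)^2=2\int|\Delta|^2$. Let $\eta\to0$. ∎

*Proof of Theorem 2.3.* The first assertion of the lemma gives $L(\hat p)/L^*\to1$, and hence $\hat p\to\infty$, in probability. For each fixed $p$, $J(p)$ has a positive limit, whereas $L^*\to0$. Taking $p_N\to\infty$ slowly and using $J\ge J_\delta$ gives the lower bound. Under the additional restriction on $P$, Theorem 2.1(a) shows that, for some $\delta>0$, $J(p)=J_\delta(p)$ for all $p$ with probability tending to one. ∎

### 7.2. Zeros very close to the circle

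*Proof of Theorem 2.2(b).* Take $\mu=\pi/2$, so that $F(1,0)=0$. We first show that both partial derivatives of $F$ are nonzero there.

Modulation does not change $\mathcal I$. So Lemma 5.1(a) gives $\operatorname{Re}F(1,\lambda)\ge0$ on the imaginary axis, and hence in the right half plane. A boundary zero of such a function is simple, so $\partial_\lambda F(1,0)\ne0$.

For $t$ slightly below 1, compare Proposition 6.2 with Theorem 2.1(a), using an auxiliary value of $c$ just above $E(t)$. This gives $F(t,0)\ge e^{-\sqrt{E(t)}}\cos\sqrt{E(t)}$. By (5.4), the right side is at least $(1-t)/C$. Hence $\partial_tF(1,0)\ne0$.

For $t\in T=[1-\beta,1+\beta]$, with $\beta$ small, $F(t,\cdot)$ therefore has a unique zero $\lambda(t)$ in a small disc about 0. This zero is real, $\lambda(1)=0$, and $\lambda'\ne0$ on $T$. Since $\pi^2/4<2c/3$, we can choose $\beta$, $b$ and $\rho>0$ with
$$\max_TE<b<(2/3-\rho)c .$$

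Apply Proposition 6.2 and put $\delta=N^{-1/3-\rho}$. For a marked $j$, let $d_j$ be the real part of the zero of $\lambda\mapsto\hat A_P(e^{i\omega_j-\lambda/P})$ in that disc. Put $d_j=\infty$ if there is not exactly one such zero. Let $Z$ count the marked $j$ with $|d_j|\le\delta$.

Given that $j$ and $k$ are marked, $\mathcal G'$ fails with probability at most $N^{-8}$. Outside a set of $\varepsilon^\circ$ of probability $N^{-4}$, the values $(t_j,t_k)$ at which it fails thus form a fraction at most $N^{-4}$ of $T^2$. Lemma 3.4, applied at the other values, bounds the second derivatives throughout $T^2$. It also extends the approximation of Proposition 6.2(a) to all of $T^2$, with error $2\eta$.

By interpolation and the implicit function theorem, $(d_j,d_k)$ is then within $O(\sqrt\eta)$ of $(\lambda(t_j),\lambda(t_k))$ in the $C^1$ norm. The same argument applies to a single index. With $a=\delta/(\beta|\lambda'(1)|)$, a change of variables gives
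$$\Pr(|d_j|\le\delta\mid j\text{ marked})=a(1+O(\sqrt\eta)),$$
$$\Pr(|d_j|\le\delta,\ |d_k|\le\delta\mid j,k\text{ marked})=a^2(1+O(\sqrt\eta)).$$
Thus $\mathrm EZ=N^{2/3-\rho-b/c+o(1)}\to\infty$ and $\operatorname{Var}Z\le\mathrm EZ+O(\sqrt\eta)(\mathrm EZ)^2$. Consequently $\limsup\Pr(Z=0)=O(\sqrt\eta)$.

On $\mathcal G\cap\{Z>0\}$, Bernstein's inequality gives $|\hat A_P|\le C\delta$ on an arc of length $\delta/P$. Hence $J(P)\ge\delta^{-3}/(CP)\ge n^\rho$ for large $n$. Since $\eta$ is arbitrary, the assertion follows. ∎

*Proof of Theorem 2.2(a).* Choose $b<\pi^2/4$ and $\kappa$ with $2/3<\kappa<\min(1,b/c)$. By Proposition 6.1, for a small constant $\delta_1>0$,
$$\Pr(|\hat A_P(\omega)|\le2\delta_1)\le Ke^{-bK}+N^{-10}\qquad(|\sin\omega|\ge K/P).\tag{7.1}$$
We will strengthen this, at the same frequencies, to
$$\Pr(|\hat A_P(\omega)|\le\delta)\le\delta^2N^{-\kappa}+N^{-3}\qquad(0<\delta\le\delta_1).\tag{7.2}$$

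*Step 1: a perturbation of the last observations.* Let $\zeta\ge0$ be smooth, supported in $(0,\eta)$, with integral 1. For $t\in\mathbf C$, add $(2\sqrt N/P)\operatorname{Re}\{t\zeta(l/P)e^{-il\omega}\}$ to $\varepsilon_{N-l}$. Write $\Phi(t)$ for the resulting value of $\hat A_P(\omega)$.

In a local limit, $x$ becomes $x+t\zeta$. To first order in $t$, the kernel $H$ changes by
$$\int_0^\eta\{t\zeta(\sigma+v)\overline{x(\tau+v)}+\bar t\,x(\sigma+v)\zeta(\tau+v)\}\,dv,$$
and $r$ changes by the same expression at $\tau=0$. The change in $H$ has norm $O(|t|\sqrt\eta)$.

Let $h=\mathcal R^{-1}1$. By (4.3), both $\|h1_{(0,\eta)}\|$ and $\|h(\cdot-v)-h\|$, $0\le v\le\eta$, are $O(\sqrt\eta)$. The differential of $\mathcal A(1,0)$ is therefore
$$t\mapsto-\bar t\,\langle x,h\rangle+O(|t|\sqrt\eta).$$
Every local limit has $\mathcal I\le C$. So Lemma 5.1(a) gives $|\langle x,h\rangle|\ge1/C$ whenever $|\mathcal A(1,0)|$ is small. For small fixed $\eta$, the differential then has a uniformly bounded inverse.

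Let $\mathcal G_\omega$ be the event that $\mathcal G$ holds for the sample and for its perturbations by $t=1/j$ and $t=i/j$, $j_0\le j\le K$. If $j_0$ is a large constant, these shifts have squared norms at most $\log N$. The Cauchy–Schwarz inequality for their likelihood ratios gives $\Pr(\mathcal G_\omega^c)\le N^{-4}$.

Along samples in $\mathcal G_\omega$ having a local limit, Proposition 4.1 and the second derivative bound of Lemma 3.4 make the differentials of $\Phi/A_P(\omega)$ converge. Hence, for small $\delta_1$ and large $N$, $\Phi$ is uniformly bi-Lipschitz on a fixed disc $|t|\le t_0$ whenever $\mathcal G_\omega$ holds and $|\Phi(0)|\le\delta_1$.

*Step 2: proof of (7.2).* For $\delta>1/K$, (7.2) follows from (7.1). Let $\delta\le1/K$. Condition on the component of $\varepsilon$ orthogonal to the plane of perturbations, and use $t$ as the coordinate in that plane. W.o.p. $|t|\le C$, and in this region the logarithm of its Gaussian density has gradient $O(K)$.

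Among the points of this region at which $\mathcal G_\omega$ holds and $|\hat A_P(\omega)|\le\delta$, choose a maximal $t_0$-separated subset. By Step 1, all these points lie in discs of radius $C\delta$ about the chosen ones. The concentric discs of radius $1/K$ are disjoint, and $|\hat A_P(\omega)|\le2\delta_1$ on them. Comparing the Gaussian measures of the two families of discs gives
$$\Pr(|\hat A_P(\omega)|\le\delta)\le CK^2\delta^2\Pr(|\hat A_P(\omega)|\le2\delta_1)+N^{-3}.$$
With (7.1), this proves (7.2).

*Step 3: integration.* By (6.2) we may restrict attention to $|\sin\omega|\ge2K/P$. Put $\delta_0=N^{-1/3}$. On $\mathcal G$, if $|\hat A_P|\le\delta_0$ somewhere, then $|\hat A_P|\le2\delta_0$ on a set of measure at least $\delta_0/(CP)$. By (7.2) and Markov's inequality, this has probability $O(P\delta_0N^{-\kappa})\to0$. Also, by (7.2),
$$\mathrm E\int|\hat A_P|^{-4}1\{\delta_0<|\hat A_P|\le\delta_1\}=O(N^{2/3-\kappa})=o(1/K).$$
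Since $L(P)\ge1/K$, we conclude that $J(P)-J_\delta(P)=o_p(L(P))$ for a small fixed $\delta$. Lemma 7.1 completes the proof. ∎
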